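# A Short Proof of the Limits of Causal Knowledge

Claude

*Autonomous unpublished manuscript*

Robins, Scheines, Spirtes and Wasserman (RSSW) showed that, with a hidden confounder, a basic causal hypothesis has a pointwise consistent test but no uniformly consistent one. We give an elementary proof of all eight assertions of their theorem. It uses Markov's inequality, a change to one cell of a contingency table, and one product identity. The confounder needs only two values instead of four.

## 1. INTRODUCTION

Under the faithfulness assumption, independence of two variables rules out a causal link between them, even if some common causes are unmeasured (Pearl and Verma 1991; Spirtes, Glymour and Scheines 1993). RSSW (1999) asked how reliably this conclusion can be drawn from a sample. Their main result, Theorem 1, answers two questions for a treatment $X$, an outcome $Y$ and a confounder $U$:

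(1) Is there a test whose error probability tends to zero at each distribution?

(2) Can that convergence be made uniform?

The first answer is always yes. The second is yes only if $U$ is observed and the null hypothesis is the absence of a causal connection. We reprove this theorem in full. Their Theorems 2–5, which the report states without proof, are not treated here.

The central step is to find a distribution that is far from the null hypothesis but looks null once $U$ is hidden, and then to approximate it by faithful distributions. That plan is due to RSSW. Our main simplification is that a single identity, valid on the whole null hypothesis, gives the required distance. No parametrization or division into cases is needed.

The distribution we use is Bernstein's classical example of pairwise independence. Liu (2025, Example 2) lists a noisy version of it as unfaithful to the same graphs. Our tests are minimum distance tests of the kind studied by Hoeffding and Wolfowitz (1958). Density of faithful distributions is known for general graphs (Meek 1995; Lin and Zhang 2020; Boeken, Forré and Mooij 2024), and we give a direct proof of the case we need. None of these results is assumed.

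Sections 2 and 3 contain the definitions. Section 4 states the results and compares the argument with the original. Section 5 contains the proofs. The symbol $\amalg$ denotes independence.

## 2. CAUSAL INFERENCE

Let $X$ and $Y$ take values in $\{0,1\}$ and let $U$ take values in $\{0,\ldots,k-1\}$, where $k\ge 2$. For a distribution $P$, put $p_{xyu}=P(X=x,Y=y,U=u)$. A subscript $+$ indicates a sum over that index.

A distribution is *Markov* to a directed acyclic graph if it factors into the conditional distributions of each variable given its parents. It is *faithful* to the graph if, in addition, each of its independence and conditional independence relations holds for every distribution Markov to that graph.

Let $G$ have the arrows $U\to X$, $U\to Y$ and $X\to Y$. Its eight subgraphs fall into two classes:

- $B$ consists of the empty graph, the graph with only $U\to X$, and the graph with only $U\to Y$.
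- $A$ consists of the other five. Each contains $X\to Y$ or $X\leftarrow U\to Y$.

Write $\Omega_A$ and $\Omega_B$ for the distributions faithful to some member of the respective class, and put $\Omega=\Omega_A\cup\Omega_B$. Three facts follow from the definitions.

**(a)** *On $\Omega_B$, both $X\amalg Y$ and $X\amalg Y\mid U$ hold.* In each graph of $B$, one of $X,Y$ is isolated, and so is independent of the other two variables jointly.

**(b)** *On $\Omega_A$, $X\amalg Y$ fails.* Each graph of $A$ has a Markov distribution under which $X=Y$ is a fair coin: copy the coin along $X\to Y$ or along $X\leftarrow U\to Y$. Faithfulness therefore excludes $X\amalg Y$.

**(c)** *If $X,Y,U$ are mutually independent, then $P\in\Omega_B$. If no two of them are independent, either marginally or given the third, then $P\in\Omega_A$.* In the first case $P$ is faithful to the empty graph. In the second, $P$ has no independence relations at all, so it is faithful to $G$.

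## 3. CONSISTENT TESTS

The data are $n$ independent draws from some $P\in\Omega$, with joint law $P^n$. A test of a null hypothesis $\Omega_0\subset\Omega$ is a sequence of rejection regions $R_n$. If $U$ is unobserved, $R_n$ may depend only on the pairs $(X_i,Y_i)$. Distances are in total variation,
$$d(P,Q)=\sup_E|P(E)-Q(E)|=\tfrac12\sum_v|p_v-q_v|,$$
and $d(P,S)=\inf_{Q\in S}d(P,Q)$.

DEFINITION 1. **Pointwise consistency** means that $P^n(R_n)$ tends to $0$ for each $P\in\Omega_0$ and to $1$ for each $P\in\Omega\setminus\Omega_0$.

DEFINITION 2. **Uniform consistency** means that

(i) $\sup\{P^n(R_n):P\in\Omega_0\}\to0$, and

(ii) $\inf\{P^n(R_n):P\in\Omega,\ d(P,\Omega_0)>\delta\}\to1$ for each $\delta>0$.

An empty infimum is taken to be $1$. When $\Omega_0$ is dense in $\Omega$, condition (ii) is vacuous, and by the convention of RSSW no test counts as uniformly consistent.

*Remark.* The report prints a supremum in (ii). Its Section 3.3 makes clear that the worst case is intended.

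## 4. EXISTENCE AND NON-EXISTENCE OF CONSISTENT TESTS

**4.1. The Main Result.** RSSW state the following table for $k\ge4$.

THEOREM 1. *For $2\le k<\infty$, Table 1 records which kinds of test exist. Moreover, if $U$ is unobserved, then for every $n$, every $R_n$ and every $0<\delta<1/8$,*
$$\inf\{P^n(R_n):P\in\Omega,\ d(P,\Omega_B)>\delta\}\ \le\ \sup_{Q\in\Omega_B}Q^n(R_n).\tag{1}$$

| Null hypothesis | $U$ | Pointwise consistent test | Uniformly consistent test |
|---|---|---|---|
| $\Omega_A$ | observed | yes | no |
| $\Omega_B$ | observed | yes | yes |
| $\Omega_A$ | unobserved | yes | no |
| $\Omega_B$ | unobserved | yes | no |

Table 1. The eight assertions of Theorem 1.

Inequality (1) says that, at every sample size, the worst-case power against distant alternatives is at most the size of the test.

We use two lemmas. The first gives every "yes" in the table, and the second enters every "no".

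LEMMA 1. *Let $S$ be a non-empty set of distributions on $m$ points. Let $\hat P_n$ be the empirical distribution of a sample from $P$, put $\epsilon_n=n^{-1/4}$, and set $R_n=\{d(\hat P_n,S)\ge\epsilon_n\}$. Then $P^n(R_n)\le m\epsilon_n$ if $P\in S$, and $P^n(R_n^c)\le m\epsilon_n$ if $d(P,S)\ge2\epsilon_n$.*

LEMMA 2. *Every distribution of $(X,Y,U)$ is a limit of members of $\Omega_A$.*

**4.2. Why the Confounder Has Finitely Many Values.** RSSW describe $U$ only as discrete, and finiteness is implicit in their use of likelihood ratio asymptotics. It is needed for exactly one entry. The next result is not used in proving Theorem 1.

PROPOSITION 1. *If $U$ ranges over all non-negative integers, then the last entry in the second row of Table 1 becomes "no". The other seven entries are unchanged.*

**4.3. Comparison With Earlier Proofs.** The argument in the report is the only proof of Table 1 known to us. The later journal paper (RSSW 2003) works with hypotheses about a causal parameter and tests that may abstain; see Zhang and Spirtes (2003) for that formulation. We have not compared our argument with the proofs in that paper. General topological criteria for testability (Boeken, Skapinakis, Genin and Mooij 2026) leave the geometry of the particular hypotheses to be checked, and that is where the work lies here.

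Our proof is simpler than the report's in three places.

- *Distance from the null.* RSSW use a sixteen-cell distribution and split $\Omega_B$ into three families. They parametrize one family, work out one of its four subcases, and omit the remaining cases. Their bound is $1/64$. Here identity (2) below covers all of $\Omega_B$ and gives $1/8$.
- *Approximation by faithful distributions.* RSSW assert this without a detailed proof. Lemma 2 proves it by increasing one cell, with no appeal to a measure-zero theorem.
- *Construction of tests.* Lemma 1 replaces all uses of likelihood ratio asymptotics, including the uniform ones.

The new proof also repairs two steps. First, the report passes from $d(P,P_1)\le\epsilon$ to $P^n(R_n)\ge P_1^n(R_n)-\epsilon$ for all $n$. The valid general bound loses $n\epsilon$, so the approximation must be chosen after $n$ is fixed.

Second, when $U$ is observed, the report combines tests of $X\amalg Y$ and $X\amalg Y\mid U$. These two relations do not force a distribution to be near $\Omega_B$. The report's own Table 3 distribution satisfies both and is at positive distance from $\Omega_B$. We test the distance to $\Omega_B$ directly.

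## 5. PROOFS

**Proof of Lemma 1.** By the triangle inequality, either error requires $d(\hat P_n,P)\ge\epsilon_n$. Each of the $m$ cell frequencies is unbiased with standard deviation at most $n^{-1/2}$, so $E\,d(\hat P_n,P)\le m\epsilon_n^2$. Now apply Markov's inequality. □

**Proof of Lemma 2.** Strictly positive distributions are dense, so assume that every $p_{xyu}>0$. Form $P_t$ by adding mass $t>0$ to the cell $000$ and dividing by $1+t$. Under $P_t$, the relations $X\amalg Y$ and $X\amalg Y\mid U$ require, respectively,
$$(p_{00+}+t)\,p_{11+}=p_{01+}\,p_{10+},\qquad (p_{000}+t)\,p_{110}=p_{010}\,p_{100}.$$
Each equation holds for at most one $t$. Permuting the three subscript positions gives the same conclusion for the pairs $(X,U)$ and $(Y,U)$. By (c), $P_t\in\Omega_A$ for all but at most six values of $t$. Finally, $P_t\to P$ as $t\to0$. □

**Proof of Theorem 1: Pointwise Consistency.** Apply Lemma 1 to the pairs $(X_i,Y_i)$, with $S$ the closed set of product distributions on $\{0,1\}^2$. If $P\in\Omega_B$, its $(X,Y)$ marginal lies in $S$ by (a), so $P^n(R_n)\to0$. If $P\in\Omega_A$, its marginal is at positive distance from $S$ by (b), so $P^n(R_n)\to1$.

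Thus $R_n$ is pointwise consistent for the null $\Omega_B$, and $R_n^c$ for the null $\Omega_A$. Neither uses $U$, so all four rows follow.

**Proof of Theorem 1: Uniform Consistency.**

*Case 1: null $\Omega_B$, with $U$ observed.* Apply Lemma 1 to the triples, with $S=\Omega_B$. Once $2\epsilon_n\le\delta$, both worst-case error probabilities are at most $4k\epsilon_n$, which tends to $0$. (The convention on dense nulls does not apply, by Lemma 2 and (3) below.)

*Case 2: null $\Omega_A$, with $U$ observed or not.* By Lemma 2, $\Omega_A$ is dense in $\Omega$, so there is no uniformly consistent test.

*Case 3: null $\Omega_B$, with $U$ unobserved.* Under $P_*$, let $X$ and $Y$ be independent fair coins and let $U=X+Y \bmod 2$. By (a), every $Q\in\Omega_B$ satisfies
$$q_{000}\,q_{110}=q_{010}\,q_{100}.\tag{2}$$
The distribution $P_*$ gives mass $1/4$ to each cell on the left and $0$ to each cell on the right. If $d(P_*,Q)<1/8$, both factors on the left would exceed $1/8$ and both on the right would be below $1/8$, contradicting (2). Hence
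$$d(P_*,\Omega_B)\ge1/8.\tag{3}$$

Under $Q_*$, let $X$ and $Y$ again be independent fair coins, but let $U$ be independent of $(X,Y)$. Then $Q_*\in\Omega_B$ by (c), and $Q_*$ has the same $(X,Y)$ marginal as $P_*$.

Fix $n$, $R_n$ and $0<\delta<1/8$. By Lemma 2 and (3), there are $P_j\in\Omega_A$ with $P_j\to P_*$ and $d(P_j,\Omega_B)>\delta$. Since $U$ is unobserved, $P^n(R_n)$ is a polynomial in the four numbers $p_{xy+}$. Therefore
$$\lim_{j\to\infty}P_j^n(R_n)=P_*^n(R_n)=Q_*^n(R_n),$$
which proves (1). Uniform consistency would send the left side of (1) to $1$ and the right side to $0$, so it is impossible. □

**Proof of Proposition 1.** Only Case 1 used $k<\infty$. It therefore suffices to prove (1) for regions $R_n$ that may depend on $U$. We use the standard device of averaging over random signs, as in Paninski (2008).

Fix $n$, $R_n$ and $N\ge1$. For $f:\{0,\ldots,N-1\}\to\{0,1\}$, define $P_f$ by taking $U$ uniform on $\{0,\ldots,N-1\}$, $X$ an independent fair coin, and $Y=X+f(U)\bmod2$.

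At each level $u<N$, the $2\times2$ table of $P_f$ has entries $1/(2N)$ on one diagonal and $0$ on the other. Every $Q\in\Omega_B$ satisfies the analogue of (2) at that level, so it differs from $P_f$ by at least $1/(4N)$ in one of those four cells. Summing over levels gives $d(P_f,\Omega_B)\ge1/8$. By Lemma 2 and the inequality $d(P^n,Q^n)\le n\,d(P,Q)$, the left side of (1) is at most $P_f^n(R_n)$ for every $f$.

Let $Q_N\in\Omega_B$ be uniform on $\{0,1\}^2\times\{0,\ldots,N-1\}$, and let $M$ be the average of $P_f^n$ over all $f$. The vector $(U_1,\ldots,U_n)$ has the same law under $M$ and $Q_N^n$. Given any distinct values of the $U_i$, the pairs $(X_i,Y_i)$ are independent and uniform under both laws. A tie among the $U_i$ has probability at most $n^2/N$. Hence the left side of (1) is at most
$$M(R_n)\le Q_N^n(R_n)+n^2/N\le\sup_{Q\in\Omega_B}Q^n(R_n)+n^2/N.$$
Letting $N\to\infty$ gives (1). □
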